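# Exact Continuous Relaxation of the Balanced $k$-Cut Problem without Membership Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced graph cuts into two parts have an exact continuous relaxation in terms of the total variation. For more parts, the relaxation of Rangapuram, Mudrakarta and Hein is known to be exact only if every vertex is constrained to be integral. We give a relaxation with simplex constraints alone which is exact for every $k$ and every balancing function, together with a rounding that never increases the objective. Its numerators are truncated total variations. Without truncation it is tight up to a factor arbitrarily close to the integrality gap of weighted multiway cut, which is at most $3/2-1/k$. We show that a smaller factor would make the linearized denominators vanish after a bounded number of vertex moves. Finally, we derive a monotonic descent method in which one step comes within a constant factor of every partition that overlaps sufficiently with the current one. Under a spectral gap independent of $k$ this guarantee becomes global.

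## 1 Introduction

Ratio cut [1] and normalized cut [2] ask for a partition of a graph into $k$ sets with small boundary relative to their size. For $k=2$ and a symmetric balancing function, one can replace the set functions by their Lovász extensions without changing the optimal value, and thresholding recovers an optimal cut [3, 4].

Bresson et al. [5] carried this idea over to $k>2$, with one function per cluster and a simplex constraint at each vertex. Rangapuram, Mudrakarta and Hein [6] showed that this relaxation degenerates. They added size constraints, and membership constraints which force the vertices of a set $I$ to be integral. Their relaxation is exact for $k=2$ with symmetric balancing [6, Theorem 1]. For general $k$ they prove exactness when $I$ contains all vertices [6, Proposition 1], in which case the feasible set is discrete. Their algorithm descends monotonically [6, Theorem 3], but has no bound on the quality of its output.

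Among other approaches, the multi-way Lovász extensions of Jost and Zhang [7] give exact formulations of general ratio problems. Their domain consists of the matrices whose level sets form admissible tuples and is in general not convex. For the related problem of minimizing the largest of the $k$ ratios there is a bicriteria $O(\sqrt{\log n\log k})$-approximation [8]. Under a gap assumption, approximate solutions of that problem can be boosted to a factor close to one if the sets need not cover the graph, and to $O(k)$ if they must [9].

In this paper we remove the membership constraints altogether. Our relaxation has a convex feasible set and is exact for all $k$, with parameters that are absolute constants (Theorem 1). The main idea is to measure the size of a cluster by the worst way of assigning the vertices which are still undecided. If only the denominators of [6] are changed in this way, the relaxation is tight up to a constant (Theorem 2), whereas that of [6] needs $\Omega(n)$ membership constraints for any constant (Proposition 1). Theorem 3 gives a matching limit on the constant. We then add an approximation guarantee to monotonic descent (Theorem 4), which is a $k$-way counterpart of the cut improvement of Andersen and Lang [10].

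## 2 Balanced Graph Cuts

We consider a graph on a set $V$ of $n$ vertices with symmetric weights $w_{ij}\ge0$, and $2\le k\le n$. We write $\mathrm{cut}(C)=\sum_{i\in C,\,j\notin C}w_{ij}$. The cut function is posimodular:
$$\mathrm{cut}(A\setminus B)+\mathrm{cut}(B\setminus A)\le \mathrm{cut}(A)+\mathrm{cut}(B).$$
Let $\mathcal F$ be the set of non-negative $n\times k$ matrices whose rows sum to one, and let $F_l$ denote the $l$-th column of $F$. A *labeling* $C=(C_1,\dots,C_k)$ consists of disjoint sets covering $V$. It is a *partition* if no set is empty. We identify a labeling with its indicator matrix in $\mathcal F$.

**Definition 1.** The Lovász extension of a set function $\hat S$ with $\hat S(\emptyset)=0$ is given on $[0,1]^n$ by $S(f)=\int_0^1\hat S(\{i: f_i>t\})\,dt$.

It is convex if $\hat S$ is submodular [11]. The extension of the cut function is $\mathrm{TV}(f)=\sum_{i<j}w_{ij}|f_i-f_j|$.

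### 2.1 Balanced $k$-cuts

A *balancing function* is a non-negative set function $\hat S$ with $\hat S(\emptyset)=0$ which is positive on non-empty proper subsets of $V$. The balanced $k$-cut problem is
$$\mathrm{OPT}=\min_{C\text{ partition}}\mathrm{BCut}(C),\qquad \mathrm{BCut}(C)=\sum_{l=1}^k\frac{\mathrm{cut}(C_l)}{\hat S(C_l)}.\tag{1}$$
We say that $\hat S$ is of *volume type* if $\hat S(C)=h(\mathrm{vol}\,C)$, where $\mathrm{vol}\,C=\sum_{i\in C}b_i$ with $b_i>0$, and $h$ is concave on $[0,\mathrm{vol}\,V]$. Such functions are submodular. They include all the criteria used in [6]: the ratio cut $|C|$, the ratio Cheeger cut $\min\{|C|,n-|C|\}$, its asymmetric version $\min\{(k-1)|C|,n-|C|\}$, and the normalized variants in which $b_i$ is the degree.

## 3 Exact Continuous Relaxation for the Balanced $k$-Cut Problem

Let $0<\varepsilon\le\frac12$ and $F\in\mathcal F$. We measure how firmly vertex $i$ is assigned to cluster $l$ by
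$$G_{il}=\max\Big\{0,\;1-\frac{1-F_{il}}{\varepsilon}\Big\}\in[0,1].$$
This is positive only if $F_{il}>1-\varepsilon$, and hence for at most one $l$. Our denominators are
$$S^\varepsilon_l(F)=\min\Big\{S(g)\;:\;G_l\le g\le \mathbf 1-\sum_{j\ne l}G_j\Big\}.\tag{2}$$
If $\hat S$ is monotone, this is simply $S(G_l)$. For the ratio cut it is $\sum_iG_{il}$. For $0<\tau\le1$ our numerators are
$$\mathrm{TV}_\tau(f)=\sum_{i<j}w_{ij}\min\Big\{1,\frac{|f_i-f_j|}{\tau}\Big\}.$$
On $[0,1]^n$ we have $\mathrm{TV}=\mathrm{TV}_1\le \mathrm{TV}_\tau\le \mathrm{TV}/\tau$. The relaxation is
$$\min_{F\in\mathcal F}\ \Phi_{\varepsilon,\tau}(F),\qquad \Phi_{\varepsilon,\tau}(F)=\sum_{l=1}^k\frac{\mathrm{TV}_\tau(F_l)}{S^\varepsilon_l(F)},\tag{3}$$
where the objective is $+\infty$ if a denominator vanishes.

**Lemma 1.**

(a) If $C$ is a partition, then $\Phi_{\varepsilon,\tau}(C)=\mathrm{BCut}(C)$.

(b) If $C$ is a labeling with $i\in C_l$ whenever $F_{il}>1-\varepsilon$, then $\hat S(C_l)\ge S_l^\varepsilon(F)$ for all $l$.

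(c) If $\hat S$ is submodular, then $S_l^\varepsilon$ is convex on $\mathcal F$.

**Proof:** In (a) we have $G=C$, so the only feasible point in (2) is $\mathbf 1_{C_l}$. Moreover $\mathrm{TV}_\tau(\mathbf 1_{C_l})=\mathrm{cut}(C_l)$. In (b) the vector $\mathbf 1_{C_l}$ is feasible in (2). For (c), the entries of $G$ are convex in $F$, so the constraints in (2) define a convex set of pairs $(F,g)$. Minimizing the convex function $S$ over $g$ therefore gives a convex function of $F$. $\square$

**Rounding:** We use a common threshold and give the remaining vertices to one cluster, as Călinescu, Karloff and Rabani [12] do for multiway cut. Overlaps are resolved by uncrossing, as in Chekuri and Ene [13].

Given $t\in(0,1)$ and a label $r$, start with the sets $\{i:F_{il}>t\}$ for $l\ne r$. Go through the pairs of sets in a fixed order. If two sets intersect, posimodularity allows us to delete the intersection from one of them without increasing its cut. We do so, breaking ties by index. The union of the sets never changes, and we give its complement the label $r$. Call the resulting labeling $C^{t,r}$.

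Suppose that $\varepsilon\le t\le1-\varepsilon$ and $F_{il}>1-\varepsilon$. Then $F_{il}$ is the only entry of row $i$ above $t$, so $i$ receives label $l$. Lemma 1(b) gives
$$\hat S(C^{t,r}_l)\ge S^\varepsilon_l(F)\qquad\text{for all }l,r\text{ and }\varepsilon\le t\le 1-\varepsilon.\tag{4}$$
There are $O(nk^2)$ different labelings $C^{t,r}$. We let $\mathrm{round}(F)$ be a partition of smallest $\mathrm{BCut}$ among them, which is found in polynomial time. By (4), it exists whenever the objective of (3) is finite.

The following is our main result. One may always take $\varepsilon=\tau=\frac14$.

**Theorem 1.** Let $k\ge2$, let $\hat S$ be any balancing function, and let $\varepsilon+\tau\le\frac12$. Every $F\in\mathcal F$ with finite objective satisfies
$$\mathrm{BCut}(\mathrm{round}(F))\le\Phi_{\varepsilon,\tau}(F).$$
In particular, the optimal value of (3) is $\mathrm{OPT}$, every optimal partition solves (3), and every solution of (3) is rounded to an optimal partition.

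**Proof:** Let $a_l=1/S_l^\varepsilon(F)$ and choose $r$ with $a_r$ minimal. Draw $t$ uniformly from $(\frac12,\frac12+\tau)$ and put $C=C^{t,r}$. The threshold sets are disjoint, so no uncrossing occurs. By (4), $C$ is a partition and $\mathrm{BCut}(C)\le\sum_la_l\,\mathrm{cut}(C_l)$.

In this sum, an edge whose endpoints have different labels $p,q$ costs $a_p+a_q$ per unit weight. Fix an edge, let $x,y$ be the rows of $F$ at its endpoints, and put $d_l=\min\{1,|x_l-y_l|/\tau\}$. It suffices to show that its expected cost is at most $\sum_la_ld_l$. Call a label $p\neq r$ *active* if $\max\{x_p,y_p\}>\frac12$. At most two labels are active. If none is, the cost is zero.

Suppose that only $p$ is active. Both endpoints get labels in $\{p,r\}$, and these differ with probability at most $d_p$. The rows have the same sum, so $\sum_{l\ne p}|x_l-y_l|\ge|x_p-y_p|$. As $u\mapsto\min\{1,u/\tau\}$ is non-decreasing and subadditive, $\sum_{l\ne p}d_l\ge d_p$. The expected cost is thus at most
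$$(a_p+a_r)d_p\le a_pd_p+a_r\sum_{l\ne p}d_l\le\sum_la_ld_l.$$

Suppose that $p$ and $q$ are active, without loss of generality with $x_p\ge y_q>\frac12$. The pair of labels is $(p,q)$, $(p,r)$ or $(r,r)$. So the cost is at most $a_p+a_q$, and it vanishes unless $t<x_p$. This event has probability $\pi=\min\{1,(x_p-\frac12)/\tau\}$. Since $y_p<\frac12$ and $x_q\le1-x_p$, both $x_p-y_p$ and $y_q-x_q$ are at least $x_p-\frac12$. Hence $d_p,d_q\ge\pi$, and the expected cost is at most $a_pd_p+a_qd_q$.

Summing over the edges gives $\mathbb E\,\mathrm{BCut}(C)\le\Phi_{\varepsilon,\tau}(F)$, which proves the inequality. The other claims follow from Lemma 1(a). $\square$

The rounding preserves integral rows. The theorem therefore also holds in the transductive setting, where some labels are prescribed in both (1) and (3).

**Without truncation the relaxation is tight up to a constant:** For $\tau=1$ and submodular $\hat S$, problem (3) is a sum of ratios of convex functions with the same numerators as in [5, 6]. Its gap is governed by the following constant.

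Call a labeling $C$ *admissible* for $F$ if $i\in C_l$ whenever $F_{il}=1$. Let $\gamma_k$ be the least number such that, for every graph, all $a_1,\dots,a_k>0$ and every $F\in\mathcal F$, some admissible $C$ satisfies
$$\sum_la_l\,\mathrm{cut}(C_l)\le\gamma_k\sum_la_l\mathrm{TV}(F_l).$$
Restricting to equal weights $a_l$ gives the integrality gap of the multiway cut relaxation of [12]. Hence $\gamma_k\ge6/(5+\frac1{k-1})$ by [14], and $\sup_k\gamma_k\ge1.2325$ by [15]. The next lemma adapts the bound of [12, 13] to unequal weights. It shows that
$$\gamma_k\le c_k:=\tfrac32-\tfrac1k .$$

**Lemma 2.** For every $F\in\mathcal F$ and all $a_1,\dots,a_k>0$ there is a label $r$ with
$$\int_0^1\sum_la_l\,\mathrm{cut}(C_l^{t,r})\,dt\le c_k\sum_la_l\mathrm{TV}(F_l).$$

**Proof:** Let $Y_l=\mathrm{TV}(F_l)$ and $Y=\sum_lY_l$. For $l\ne r$ the integral of $\mathrm{cut}(C^{t,r}_l)$ is at most $Y_l$, because uncrossing increases no cut. For $l=r$ it equals $\mathrm{TV}(\max_{j\ne r}F_j)$. This is at most $Y/2$, since any two rows satisfy $\|x-y\|_\infty\le\frac12\|x-y\|_1$.

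Choose $r$ to minimize $a_r(Y/2-Y_r)$, and call the minimum $e$. The left side of the claim is at most $\sum_la_lY_l+e$, so we are done if $e\le0$. Otherwise all $u_l=Y_l/Y$ are below $\frac12$, and $k\ge3$. By convexity of $u/(\frac12-u)$,
$$\sum_la_lY_l\ge e\sum_l\frac{u_l}{\frac12-u_l}\ge\frac{e}{\frac12-\frac1k}.\qquad\square$$

**Theorem 2.** Let $\hat S$ be any balancing function and $0<\varepsilon<\frac12$. Then
$$\min_{\mathcal F}\Phi_{\varepsilon,1}\le\mathrm{OPT}\le\frac{\gamma_k}{1-2\varepsilon}\min_{\mathcal F}\Phi_{\varepsilon,1}.$$
Moreover, $\mathrm{BCut}(\mathrm{round}(F))\le\frac{c_k}{1-2\varepsilon}\Phi_{\varepsilon,1}(F)$ for every $F$ with finite objective.

**Proof:** The first inequality follows from Lemma 1(a). Fix $F$ with finite objective and let $a_l=1/S^\varepsilon_l(F)$. By (4), the integrand in Lemma 2 is at least $\mathrm{BCut}(\mathrm{round}(F))$ on $[\varepsilon,1-\varepsilon]$. This proves the last claim.

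For the remaining inequality choose $r$ with $a_r$ minimal, and let $\psi$ be the projection of $\mathbb R$ onto $[\varepsilon,1-\varepsilon]$. Define
$$F'_{il}=\frac{\psi(F_{il})-\varepsilon}{1-2\varepsilon}\quad(l\ne r),\qquad F'_{ir}=1-\sum_{l\ne r}F'_{il}.$$
The last sum is at most one. This is clear if it has at most one positive term, and otherwise the numerators add up to at most $1-2\varepsilon$. Thus $F'\in\mathcal F$. Also, $F_{il}>1-\varepsilon$ implies $F'_{il}=1$.

For an edge, let $u$ be the difference of the two rows of $F$, and let $v$ be $1-2\varepsilon$ times the difference of the rows of $F'$. For $l\ne r$ the number $v_l$ lies between $0$ and $u_l$. Both vectors sum to zero, so
$$|v_r|\le|u_r|+\sum_{l\ne r}(|u_l|-|v_l|).$$
As $a_r$ is minimal, $\sum_la_l|v_l|\le\sum_la_l|u_l|$. Therefore $\sum_la_l\mathrm{TV}(F'_l)\le\Phi_{\varepsilon,1}(F)/(1-2\varepsilon)$.

Now apply the definition of $\gamma_k$ to $F'$. By Lemma 1(b), the resulting labeling $C$ is a partition with $\mathrm{BCut}(C)\le\sum_la_l\,\mathrm{cut}(C_l)$. $\square$

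**Few membership constraints do not give a bounded gap:** For a set $I\subseteq V$, the relaxation of [6] is
$$\min_{F\in\mathcal F}\ \sum_l\frac{\mathrm{TV}(F_l)}{S(F_l)}\quad\text{subject to}\quad\max_lF_{il}=1\ \ (i\in I),\qquad S(F_l)\ge\min_{\emptyset\ne C\subsetneq V}\hat S(C)\ \ (1\le l\le k).\tag{5}$$
It has no analogue of Theorem 2 for $|I|=o(n)$, even if $I$ is chosen in the best possible way.

**Proposition 1.** Consider the ratio cut on $k-1$ disjoint unweighted cliques of size $N\ge2$. Then $\mathrm{OPT}>0$, and for every $I$ with $|I|<n-k+1$ the value of (5) is at most $\frac{|I|}{n-k+1}\mathrm{OPT}$.

**Proof:** By Ky Fan's inequality, $\mathrm{OPT}$ is at least the sum of the $k$ smallest Laplacian eigenvalues, which is $N$. Note that $n-k+1=(k-1)(N-1)$. Some clique $K$ contains $p\le|I|/(k-1)<N-1$ vertices of $I$. Let $F_1,\dots,F_{k-2}$ be the indicators of the other cliques, and put
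$$F_k=\mathbf 1_{K\setminus I}/(N-p),\qquad F_{k-1}=\mathbf 1_K-F_k.$$
These two columns have total variation $p$, and their sums are $1$ and $N-1$. So $F$ is feasible, and its value is $pN/(N-1)\le N|I|/(n-k+1)$. $\square$

**The price of a gap below $\gamma_k$:** Exactness can be forced without truncation by a classical concave penalty for non-integrality [16]. Let $z=\sum_i(1-\max_lF_{il})$ and use the denominators $S^\varepsilon_l(F)-z\max\hat S$. If $C$ assigns each vertex to a largest entry of its row, these are at most $(1-z)\hat S(C_l)$, while $\mathrm{TV}(F_l)\ge(1-z)\,\mathrm{cut}(C_l)$.

However, descent methods such as that of [6] replace each denominator by an affine minorant at the current point. They can only move to points where the minorants are positive. We show that for any denominators with a gap below $\gamma_k$, positivity is lost after a bounded number of vertex moves, however large the clusters are.

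**Theorem 3.** Consider the ratio cut with $k\ge3$, and let $1\le\gamma<\gamma_k$. There are a constant $M=M(k,\gamma)$, and vertex sets $V$ with partitions $P$ in which $\min_l|P_l|$ is arbitrarily large, such that the following holds. Let $T_1,\dots,T_k:\mathcal F\to\mathbb R$ satisfy
$$\mathrm{OPT}\le\gamma\sum_l\frac{\mathrm{TV}(F_l)}{T_l(F)}\tag{6}$$
for every graph on $V$ and every $F$ with all $T_l(F)>0$. Let $L_l\le T_l$ be affine functions with $L_l(P)=|P_l|$. Then $L_l(Q)\le0$ for some $l$ and some partition $Q$ which differs from $P$ in at most $M$ vertices.

**Proof:** Fix $\gamma<\gamma'<\gamma_k$ and $\xi\in(0,1)$ with $(1-\xi)\gamma'>\gamma$. By the definition of $\gamma_k$, there are a graph $H$, weights $a_l$ and a matrix $F^0$ such that every admissible labeling has
$$\sum_la_l\,\mathrm{cut}(C_l)>\gamma'v,\qquad v=\sum_la_l\mathrm{TV}(F^0_l).$$
We delete the components of $H$ without an integral row. They can be labeled at no cost, so the inequality persists. By Lemma 2, $v>0$. Let $m$ be the number of vertices of $H$, and let $|P_l|=\lceil N/a_l\rceil$ with $N$ large.

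For a set $X\subset P_1$ of size $m$, place a copy of $H$ on $X$. Let $F^X$ equal $F^0$ on $X$ and $P$ elsewhere. Inside each set $K_l=\{i:F^X_{il}=1\}$ add a clique of very large edge weight. These edges do not contribute to the total variation of any column of $F^X$.

In this graph every admissible labeling has ratio cut $O(1/N)$, so an optimal partition splits no $K_l$. A cluster containing no $K_l$ has at most $m$ vertices and is left by an edge of $H$. Its ratio is bounded below independently of $N$, so it cannot occur either. An optimal partition is therefore admissible after renumbering, and its clusters have size at most $N/a_l+m+1$. It follows that
$$\mathrm{OPT}\ge\frac{\gamma'v}{N+(m+1)\max_la_l}.$$
If $T_l(F^X)>(1-\xi)|P_l|$ held for all $l$, then (6) would give $\mathrm{OPT}\le\gamma v/((1-\xi)N)$, a contradiction for large $N$. Hence $L_l(F^X)\le(1-\xi)|P_l|$ for some $l$. The matrix $F^X$ is a convex combination of partitions which agree with $P$ outside $X$. One of them, $Q^X$, satisfies the same inequality.

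Take $k\lceil1/\xi\rceil$ disjoint sets $X$. Some $\lceil1/\xi\rceil$ of them yield the same $l$. Let $Q$ agree with $Q^X$ on each of these sets, and with $P$ elsewhere. As $L_l$ is affine, the decreases add up and $L_l(Q)\le0$. Thus $M=m\lceil1/\xi\rceil$ suffices. $\square$

For the ratio cut, our denominators have the minorants $|P_l|-\frac1\varepsilon\sum_{i\in P_l}(1-F_{il})$. These stay positive until $\varepsilon|P_l|$ vertices have moved, so (6) fails for every $\gamma<\gamma_k$. For $k\ge3$ and $\tau=1$, the worst-case gap of (3) therefore lies between $\gamma_k$ and $\gamma_k/(1-2\varepsilon)$. Since $\mathrm{TV}_\tau\le\mathrm{TV}/\tau$, exactness of (3) requires $\tau\le1/\gamma_k<1$, so the truncation in Theorem 1 cannot be dropped.

## 4 Monotonic Descent Method with an Approximation Guarantee

From now on $\hat S$ is submodular. Being exact, the relaxation of Theorem 1 is NP-hard. The truncation also makes every partition a local minimizer, so small steps are of no use. Instead we minimize a convex upper bound over a polytope in which, for the usual criteria, a constant fraction of every cluster may move.

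**Convex approximation:** Let $P$ be the current partition and $p(i)$ the label of vertex $i$. For each $l$ choose $s^l\in\mathbb R^n$ with $\langle s^l,g\rangle\le S(g)$ on $[0,1]^n$ and equality at $g=\mathbf 1_{P_l}$. The greedy algorithm yields such a subgradient [11]. Let $\mu_{il}=\max\{s^l_i,0\}$ for $i\in P_l$, and $\mu_{il}=\max\{-s^l_i,0\}$ otherwise. Define
$$D_l(F)=\frac1{\hat S(P_l)}\sum_i\mu_{il}\,(1-F_{i,p(i)}).$$
Every $g$ which is feasible in (2) lies in $[0,1]^n$ and satisfies
$$|g_i-\mathbf 1_{P_l}(i)|\le1-G_{i,p(i)}\le(1-F_{i,p(i)})/\varepsilon.$$
Inserting this into $S(g)\ge\langle s^l,g\rangle$ gives, for all $0<\varepsilon\le\frac12$ simultaneously,
$$S_l^\varepsilon(F)\ge\hat S(P_l)\Big(1-\frac{D_l(F)}\varepsilon\Big).\tag{7}$$

**Descent algorithm:** Fix $0<\eta<\frac12$. In each iteration we solve
$$\min_{F\in\mathcal F}\ \sum_{l=1}^k\frac{\mathrm{TV}(F_l)}{\hat S(P_l)}\qquad\text{subject to}\qquad D_l(F)\le\eta,\quad l=1,\dots,k.\tag{8}$$
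With one extra variable for each edge and label this is a linear program. By (7), for $\varepsilon>\eta$ its objective is at least $\tau(1-\eta/\varepsilon)\Phi_{\varepsilon,\tau}$ on the feasible set. A similar program, with a single budget on the number of moved vertices, is used in [17] for the unnormalized cut.

Let $F$ solve (8). If $\mathrm{round}(F)$ has smaller $\mathrm{BCut}$ than $P$, we continue from $P^+=\mathrm{round}(F)$. Otherwise we set $P^+=P$ and stop. Put
$$\kappa(\eta)=\int_\eta^{1-\eta}\Big(1-\frac\eta{\min\{t,1-t\}}\Big)dt=1-2\eta-2\eta\ln\frac1{2\eta}>0.$$

**Theorem 4.** The algorithm is well defined, decreases $\mathrm{BCut}$ strictly until it stops, and stops after finitely many iterations. In every iteration, including the last,
$$\mathrm{BCut}(P^+)\le\frac{c_k}{\kappa(\eta)}\sum_{l=1}^k\frac{\mathrm{cut}(Q_l)}{\hat S(P_l)}$$
for every partition $Q$ with $\max_lD_l(Q)\le\eta$.

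**Proof:** Problem (8) is feasible because $D_l(P)=0$. Let $F$ solve it, put $a_l=1/\hat S(P_l)$, and take $r$ from Lemma 2. For $\eta<t<1-\eta$ apply (4) and (7) with $\varepsilon=\min\{t,1-t\}$. This gives $\hat S(C^{t,r}_l)\ge(1-\eta/\varepsilon)\hat S(P_l)>0$. So $C^{t,r}$ is a partition, $\mathrm{round}(F)$ exists, and
$$\Big(1-\frac\eta{\min\{t,1-t\}}\Big)\mathrm{BCut}(P^+)\le\sum_la_l\,\mathrm{cut}(C_l^{t,r}).$$
Integration and Lemma 2 yield $\kappa(\eta)\,\mathrm{BCut}(P^+)\le c_k\sum_la_l\mathrm{TV}(F_l)$. As $Q$ is feasible for (8), the last sum is at most $\sum_la_l\,\mathrm{cut}(Q_l)$. Strict descent holds by construction, and there are finitely many partitions. $\square$

For the usual criteria the condition on $Q$ is a condition on overlap.

**Corollary 1.** Let $\hat S=h\circ\mathrm{vol}$ be of volume type, and let $\sigma>0$. Put $\eta=\sigma$ if $h$ is non-decreasing and $\eta=2\sigma$ otherwise, and assume $\eta<\frac12$. With the subgradients specified in the proof,
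$$\mathrm{BCut}(P^+)\le\frac{(1+\sigma)\,c_k}{\kappa(\eta)}\,\mathrm{BCut}(Q)$$
for every partition $Q$ such that $\mathrm{vol}(P_l\triangle Q_l)\le\sigma\,\mathrm{vol}\,P_l$ for all $l$.

**Proof:** Fix $l$, and write $v=\mathrm{vol}\,P_l$ and $\bar v=\mathrm{vol}\,V$. Take
$$s^l_i=b_i\frac{h(v)}v\quad(i\in P_l),\qquad s^l_i=b_i\frac{h(\bar v)-h(v)}{\bar v-v}\quad(i\notin P_l).$$
By concavity the first slope is at least the second. So for every set $B$, the sum $\sum_{i\in B}s^l_i$ is at most the value at $\mathrm{vol}\,B$ of the piecewise linear interpolant of $h$ at $0,v,\bar v$. This value is at most $\hat S(B)$. Integrating over level sets gives $\langle s^l,g\rangle\le S(g)$, with equality at $\mathbf 1_{P_l}$. Now
$$D_l(Q)\le\frac{\mathrm{vol}(P_l\setminus Q_l)}{v}+\frac{\sum_{j\ne l}\mathrm{vol}(P_j\setminus Q_j)}{\bar v-v}.$$
Each term is at most $\sigma$, and the second can be omitted if $h$ is non-decreasing. Hence Theorem 4 applies.

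It remains to show that $\hat S(Q_l)\le(1+\sigma)\hat S(P_l)$. For $u=\mathrm{vol}\,Q_l$ we have $u\le(1+\sigma)v$ and $\bar v-u=\sum_{j\ne l}\mathrm{vol}\,Q_j\le(1+\sigma)(\bar v-v)$. As $h$ is concave and non-negative,
$$h(u)\le h(v)\max\Big\{\frac uv,\frac{\bar v-u}{\bar v-v}\Big\}\le(1+\sigma)h(v).\qquad\square$$

For ratio and normalized cut the factor is thus bounded for every $\sigma<\frac12$, independently of $n$, $k$ and the cluster sizes. It is below $3.5$ for $\sigma=0.1$ and below $1.7$ for $\sigma=0.01$.

### 4.1 Choice of the initial partition

A global constant factor needs an assumption on the graph: by a recent preprint [18], it is NP-hard to achieve already for the ratio cut with $k=2$. Let $\mathcal L$ be the graph Laplacian, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\mathcal Lf=\lambda\,\mathrm{diag}(b)f$. For $k<n$, we call a partition $Q$ *$\delta$-separated* if $\lambda_{k+1}>0$ and
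$$\max_l\frac{\mathrm{cut}(Q_l)}{\mathrm{vol}\,Q_l}\le\delta\,\lambda_{k+1}.$$

We initialize with the polynomial-time algorithm of Sinop [19, Theorem 3.2 and Proposition 2.6]. Its input is a $k$-dimensional subspace of $\mathbb R^N$. Suppose that the largest principal angle $\theta$ between this subspace and the span of the indicators of disjoint non-empty sets $Z_1,\dots,Z_k$ satisfies $\sin^2\theta\le\beta$. Then the algorithm returns disjoint sets $Z'_l$ which, after renumbering, satisfy $|Z_l\triangle Z_l'|\le O(\sqrt\beta)\,|Z_l\cup Z'_l|$ for all $l$. The implied constant is absolute.

**Corollary 2.** There is an absolute constant $\delta_0>0$ with the following property. Let $\hat S$ be of volume type with integer weights $b_i$. In time polynomial in the input size and $\mathrm{vol}\,V$, one can find a partition $P^+$ such that
$$\mathrm{BCut}(P^+)\le\Big(\frac32-\frac1k+O\big(\sqrt\delta\,\log\tfrac1\delta\big)\Big)\mathrm{BCut}(Q)$$
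for every $\delta$-separated partition $Q$ with $0<\delta\le\delta_0$.

**Proof:** Use the norm $\|f\|^2=\sum_ib_if_i^2$, and let $U$ be spanned by the first $k$ eigenvectors. For $f$ constant on each $Q_l$, the inequality $(f_i-f_j)^2\le2f_i^2+2f_j^2$ on the cut edges gives
$$\lambda_{k+1}\,\mathrm{dist}(f,U)^2\le f^T\mathcal Lf\le2\delta\lambda_{k+1}\|f\|^2.$$
Replace coordinate $i$ by $b_i$ copies, which makes the norm Euclidean. Sinop's result then applies to $U$ with $\beta=2\delta$, where $Z_l$ consists of the copies of the vertices in $Q_l$.

Let $B_l$ be the set of vertices with more than half of their copies in $Z'_l$. These sets are disjoint, and $\mathrm{vol}(B_l\triangle Q_l)\le2|Z_l\triangle Z'_l|$. For small $\delta_0$ they are therefore non-empty, and
$$\sigma:=\max_l\frac{\mathrm{vol}(B_l\triangle Q_l)}{\mathrm{vol}\,B_l}=O(\sqrt\delta).$$
As $\sigma$ is a ratio of two integers of size at most $\mathrm{vol}\,V$, we can try all its possible values and keep the best result. If $\sigma=0$, then $B=Q$ and we are done.

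Otherwise let $u_l=\sigma\,\mathrm{vol}\,B_l$, and go through the uncovered vertices by decreasing weight. Add vertex $i$ to a set $l$ with $u_l\ge b_i$ which has so far received weight less than $u_l$. Such a set exists. Indeed, $i$ and its predecessors all lie in sets $Q_l\setminus B_l$ with $u_l\ge b_i$, so their total weight is at most the sum of these $u_l$.

Each set receives weight at most $2u_l$. The resulting partition $P$ thus satisfies $\mathrm{vol}(P_l\triangle Q_l)\le3\sigma\,\mathrm{vol}\,P_l$. The claim follows from Corollary 1 and $\kappa(\eta)=1-O(\eta\log\frac1\eta)$. $\square$

The running time is polynomial for the three cardinality-based criteria on all graphs, and for their normalized variants on unweighted graphs. The limiting factor cannot be reduced to one unless $\mathrm{P}=\mathrm{NP}$.

**Proposition 2.** There is $c>0$ such that, for every $\delta\in(0,1)$, it is NP-hard to approximate the ratio cut with $k=3$ within $1+c$ on graphs whose optimal partitions are $\delta$-separated.

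**Proof:** Unweighted multiway cut with three terminals is APX-hard [20]. Take an instance on $m$ vertices, and delete the components without a terminal. Attach $N=\lceil 3m^4/\delta\rceil$ leaves to each terminal, by edges whose weight is the new number of vertices.

Any multiway cut gives a ratio cut of at most $m^2/N$. A partition which cuts a new edge, or has a cluster without a terminal, has value at least $1/m>2m^2/N$. Every other partition defines a multiway cut. If this cut has $e$ edges, the value of the partition lies between $2e/(N+m)$ and $2e/N$. So approximation factors below two are preserved up to $1+m/N$, which tends to one as $m$ grows.

If $f$ vanishes on the terminals, then $\sum_if_i^2\le(m^2+1)f^T\mathcal Lf$, by Cauchy–Schwarz along paths to the terminals and a direct bound on the leaves. Hence $\lambda_4\ge1/(m^2+1)$. Every ratio of an optimal partition is at most $m^2/N\le\delta\lambda_4$. $\square$

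## 5 Conclusion

We have shown that every balanced $k$-cut problem has an exact continuous relaxation over a product of simplices, with lossless rounding and with parameters independent of the instance. With the ordinary total variation, the gap of the relaxation tends to the weighted multiway cut gap $\gamma_k$ as $\varepsilon\to0$. Linearizing the denominators gives a descent method with a multiplicative guarantee. We have not evaluated the method experimentally. It remains open whether its factor $3/2-1/k$ can be lowered to $\gamma_k$ in polynomial time, and whether $\gamma_k$ is attained by equal weights.
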